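\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\let\bs\boldsymbol
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}

\title{A Short Proof of the Vanishing Power-Function Condition\\ for NeST-BO via Posterior Cross-Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Bayesian optimization (BO) can take accurate Newton steps if its Gaussian process (GP) surrogate learns the gradient and Hessian at the current iterate. The main theorem of \citet{tang2025} shows that the posterior variances of these derivatives can be made arbitrarily small: they are $O(h^4)$ after exact evaluations on a stencil of $d^2+d+1$ points and radius $h$, and replicating the stencil overcomes noise. The original proof uses five lemmas and a separate perturbation argument for noisy data. We prove the full theorem in about a page by applying Taylor's formula to one function per derivative, the posterior covariance between that derivative and the objective. A single inequality covers exact and noisy observations, has explicit constants, and does not require invertible kernel matrices. The same function also yields the Newton-step error bound of \citet{tang2025} and a rate for greedy sampling.
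\end{abstract}

\section{INTRODUCTION}

Bayesian optimization (BO) uses a probabilistic surrogate, usually a Gaussian process (GP), to decide where to evaluate an expensive objective. Local BO methods spend these evaluations on learning derivatives at the current iterate. GIBO learns the gradient \citep{muller2021}. NeST-BO \citep{tang2025} learns the gradient and the Hessian by minimizing a weighted sum of their posterior variances, and then takes a Newton step.

The main guarantee for NeST-BO is the \emph{vanishing power-function condition} (VPC), which says that a suitable batch makes this weighted sum as small as desired \citep[Theorem~2]{tang2025}. The original proof discards the earlier data, translates the problem to the origin, identifies each posterior standard deviation with a minimax error over linear rules, and tests that minimax problem with finite-difference weights. Noise then requires two more arguments: an orthogonal transformation of the replicates and a perturbation bound for the inverse kernel matrix.

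This work takes a more direct route. Let $P^2$ be the posterior variance of a derivative at $x$, and let $v(z)$ be the posterior covariance between that derivative and $f(z)$. Then $P^2$ is itself a derivative of $v$ at $x$. The function $v$ has norm at most $P$, and it is small at every point that has been sampled often. Taylor's formula therefore bounds $P^2$ by a small multiple of $P$, and dividing by $P$ ends the proof.

The paper contributes the following:
\begin{itemize}
\item A proof of the complete VPC theorem from one inner-product identity and one application of Taylor's formula (Appendix~\ref{app:vpc}).
\item A slightly stronger statement at no extra cost: the invertibility hypothesis is removed, and the noisy case gains an explicit rate.
\item Two further uses of the same argument, namely the Newton-step error bound and VPC for greedy sampling. The main proof depends on neither.
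\end{itemize}

\section{RELATED WORK}

\paragraph{Derivative uncertainty in local BO.}
\citet{wu2023} introduced the origin-centered error function for gradients and bounded it with finite-difference designs. \citet{tang2025} extended that approach to Hessians, and theirs is the only proof of the VPC theorem that we know. We take from them the stencil, which is part of the statement, and the recovery of mixed derivatives from the directions $e_i+e_j$. The closest later work is by \citet{vonrohr2026}, who obtain sharper gradient bounds. They handle noise directly, bounding the posterior variance by the squared worst-case error of a linear rule plus a penalty on its weights. Their argument treats gradients, and it still passes through a variational formula, explicit weights, monotonicity in the data, and translation to the origin.

\paragraph{Kernel-based numerical differentiation.}
Bounding a power function by comparison with a polynomially exact rule is the classical method in kernel approximation \citep[Chapter~11]{wendland2004}. \citet{davydov2016} and \citet{davydov2025} develop it for derivatives on general point sets, with exact data.

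\paragraph{Sampling inequalities.}
Our proof follows a different classical idea: a smooth function that is small at the sample points has small derivatives. \citet{narcowich2005} used this for interpolation, and \citet{wendland2005} used it for regularized fitting. Lemma~\ref{lem:taylor} is an elementary inequality of this kind. Studying a functional through the residual of its Riesz representer is also a known device; see, e.g., \citet{santin2022}. The identity behind Lemma~\ref{lem:cov} is the variational formula mentioned above, evaluated at its minimizer. Our contribution is to combine these ideas into a short proof of VPC. Both lemmas are proved from scratch.

\section{PRELIMINARIES}

\subsection{Problem Setup \& Assumptions}

The objective $f$ on $\cX\subset\mathbb R^d$ is observed with independent Gaussian noise of variance $\sigma^2\ge0$. It is modeled by the prior $\mathcal{GP}(0,k)$; a nonzero prior mean would not affect any variance. We write $\cH$ for the reproducing kernel Hilbert space of $k$ and $\langle\cdot,\cdot\rangle$ for its inner product. If $\cX$ is not open, derivatives are taken on an open set containing it.

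Let $U=\{e_i:1\le i\le d\}\cup\{e_i+e_j:1\le i<j\le d\}$. The stencil of radius $h$ at $x$ is
\[
Z_h(x)=\{x\}\cup\{x\pm hu:u\in U\}.
\]
It has $b^\star=d^2+d+1$ points. The batch $Z_h^{(m)}(x)$ lists each of them $m$ times. The next two assumptions are the hypotheses of \citet[Theorem~2]{tang2025}, without their requirement that the kernel matrices be invertible.

\begin{assumption}[Domain]\label{as:domain}
For each iterate $x_t$ there is an $h_0>0$ with $Z_h(x_t)\subset\cX$ whenever $0<h\le h_0$.
\end{assumption}

\begin{assumption}[Kernel regularity]\label{as:kernel}
The kernel is stationary and smooth enough to reproduce derivatives up to order four. That is, each $v\in\cH$ is $C^4$, and for $|\beta|\le4$ and $z\in\cX$ the function $r_{\beta,z}=\partial_z^\beta k(\cdot,z)$ lies in $\cH$ and satisfies $\partial^\beta v(z)=\langle v,r_{\beta,z}\rangle$.
\end{assumption}

By stationarity, $\|r_{\beta,z}\|_\cH^2=\partial_z^\beta\partial_{z'}^\beta k(z,z')|_{z'=z}$ does not depend on $z$. Fix $\kappa>0$, depending only on $k$, that bounds these norms for $|\beta|\in\{3,4\}$. The Cauchy--Schwarz inequality gives
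\begin{equation}\label{eq:kappa}
|\partial^\beta v(z)|\le\kappa\|v\|_\cH
\qquad\text{for } v\in\cH,\ z\in\cX,\ |\beta|\in\{3,4\}.
\end{equation}

\subsection{GP Derivatives and Power Functions}\label{sec:gp}

Let a dataset $\cD$ have sites $z_1,\dots,z_n$, possibly repeated, with responses $y\in\mathbb R^n$ and kernel matrix $K$. Fix $x\in\cX$ and a multi-index $\alpha$ with $|\alpha|\in\{1,2\}$. Put $r=r_{\alpha,x}$ and $c=(r(z_j))_{j=1}^n$. By Gaussian conditioning, $\partial^\alpha f(x)$ has posterior mean $a^\top y$ and posterior variance
\begin{equation}\label{eq:post}
P_\alpha^2=\|r\|_\cH^2-a^\top c,
\qquad\text{where}\quad (K+\sigma^2I)\,a=c.
\end{equation}
If $\sigma=0$ and $K$ is singular, one takes $a=K^+c$. This still solves the system, because $Kw=0$ forces $\sum_jw_jk(\cdot,z_j)=0$ and hence $w^\top c=0$.

The (squared) power functions of the gradient $\bs g=\nabla f$ and the Hessian $\bs H=\nabla^2f$ are
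\[
\pi^{\bs g}_\cD(x)=\sum_{i=1}^dP_{e_i}^2,
\qquad
\pi^{\bs H}_\cD(x)=\sum_{i,j=1}^dP_{e_i+e_j}^2 .
\]
They depend on the sites but not on the responses.

\subsection{The NeST Design Objective}

Given the iterate $x_t$, earlier data $\cD_t$ and a scale factor $\widehat s_t>0$, NeST-BO chooses its next batch $Z$ by minimizing
\[
\Phi_t(Z)=\pi^{\bs g}_{\cD_t\cup Z}(x_t)+\widehat s_t\,\pi^{\bs H}_{\cD_t\cup Z}(x_t),
\]
where the union keeps repetitions. The error function $E_{d,k,\widehat s_t,\sigma}(b)$ is the infimum of $\Phi_t$ over $b$-point batches in the special case $\cD_t=\emptyset$, $x_t=0$. As in \citet{tang2025}, small stencils around the origin count as admissible batches in this definition.

\section{POWER-FUNCTION BOUNDS VIA CROSS-COVARIANCES}

\subsection{One Function for Each Derivative}

In the notation of Section~\ref{sec:gp}, define
\begin{equation}\label{eq:v}
v=r-\sum_{j=1}^na_j\,k(\cdot,z_j)\in\cH .
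\end{equation}
This is the posterior cross-covariance $v(z)=\operatorname{Cov}(\partial^\alpha f(x),f(z)\mid\cD)$. With exact observations it vanishes at every site. If the sites include $Z_h(x)$, all of its differences on the stencil are zero, so its first and second derivatives at $x$ are pure Taylor remainders. Since $\|v\|_\cH\le P_\alpha$, we get
\[
P_\alpha^2=\partial^\alpha v(x)\le\kappa h^2\|v\|_\cH\le\kappa h^2P_\alpha .
\]
With noise and $m$ replicates, the only change is that the stencil values of $v$ are at most $\sigma P_\alpha/\sqrt m$ in size.

\subsection{Theoretical Analysis}

These observations give the following form of \citet[Theorem~2]{tang2025}. Appendix~\ref{app:vpc} contains the formal version and its entire proof.

\begin{theorem}[VPC; informal]\label{thm:vpc}
Under Assumptions~\ref{as:domain} and~\ref{as:kernel}, exact observations give $\Phi_t(Z_h(x_t))=O(h^4)$, so the infimum of $\Phi_t$ is zero for every batch size $b_t\ge b^\star$. With noisy observations, the radius $h=m^{-1/8}$ gives $\Phi_t(Z_h^{(m)}(x_t))=O(m^{-1/2})$.
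\end{theorem}

\paragraph{Comparison with the original proof.}
Three parts of the argument of \citet{tang2025} are no longer needed. First, $v$ is built from all the data at the actual iterate, so there is no reduction to the origin (their Lemma~3). Second, the posterior is never compared with another estimator, so there is no worst-case or minimax characterization (their Lemmas~5 and~6). Third, noise enters only through the size of $v$ on the stencil, so there is no transformation of replicates and no perturbation of $K^{-1}$. Lemma~\ref{lem:cov} replaces all three. The two proofs share the Taylor expansion along the stencil directions and the reproducing property for derivatives, which is a hypothesis of the theorem.

\section{FURTHER RESULTS}

\subsection{The Newton-Step Error}

The function $v$ also represents the error of the posterior mean. This gives a direct proof of \citet[Theorem~1]{tang2025}; see Appendix~\ref{app:newton}. As in the interpolation bound used by the original proof, the responses here are exact values of $f$.

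\begin{theorem}[Newton-step error]\label{thm:newton}
Let $k$ reproduce derivatives up to order two, let $f\in\cH$ with $\|f\|_\cH\le B$, and let $y_j=f(z_j)$ for all $j$. Let $\widehat{\bs g}$ and $\widehat{\bs H}$ be the posterior means of $\bs g$ and $\bs H$ at $x$, computed with any $\sigma\ge0$. If $\bs H$ and $\widehat{\bs H}$ are invertible, the steps $\bs d=\bs H^{-1}\bs g$ and $\widehat{\bs d}=\widehat{\bs H}^{-1}\widehat{\bs g}$ satisfy
\[
\|\bs d-\widehat{\bs d}\|\le\sqrt2\,B\,\|\bs H^{-1}\|\sqrt{\pi^{\bs g}_\cD(x)+\|\widehat{\bs d}\|^2\,\pi^{\bs H}_\cD(x)} .
\]
\end{theorem}

The original form follows from $\|\widehat{\bs d}\|\le\|\widehat{\bs H}^{-1}\|\,\|\widehat{\bs g}\|$.

\subsection{Greedy Sampling}

Theorem~\ref{thm:vpc} concerns jointly optimized batches, whereas the implementation of NeST-BO adds one point at a time. The value $v(z)^2$ controls how much a sample at $z$ reduces the variance, so our lemmas cover this rule too; see Appendix~\ref{app:greedy}.

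\begin{theorem}[VPC under greedy sampling]\label{thm:greedy}
Let Assumptions~\ref{as:domain} and~\ref{as:kernel} hold, and let $\sigma\ge0$. Starting from $G_0=\emptyset$, form $G_{n+1}$ by adding to $G_n$ a point of $\cX$ that decreases $\Phi_t$ by at least half the supremum of all one-point decreases. Then $\Phi_t(G_n)\le Cn^{-1/2}$ for $n\ge1$, where $C$ depends only on $k$, $d$, $\sigma$, $h_0$ and $\widehat s_t$.
\end{theorem}

\section{CONCLUSIONS}

The VPC theorem for NeST-BO follows from Taylor's formula applied to a posterior cross-covariance, with one computation for exact and noisy data. Like the original theorem, our variance bounds concern a fixed iterate and a fixed kernel in the ambient space. We do not claim that the noisy rates are optimal. The gradient results of \citet{vonrohr2026} suggest that higher-order stencils would improve them for very smooth kernels.

\clearpage
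\appendix
\numberwithin{equation}{section}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{COMPLETE STATEMENT AND PROOF OF THEOREM~\ref{thm:vpc}}\label{app:vpc}

The proof has two ingredients.
\begin{enumerate}
\item The norm of $v$ and its values at the sites are controlled by $P_\alpha$ (Lemma~\ref{lem:cov}).
\item A smooth function that is small on the stencil has small derivatives at the center (Lemma~\ref{lem:taylor}).
\end{enumerate}

\begin{lemma}\label{lem:cov}
For any dataset and any $\sigma\ge0$, the function $v$ in \eqref{eq:v} satisfies $\partial^\alpha v(x)=P_\alpha^2$ and $\|v\|_\cH\le P_\alpha$. If $z$ occurs at least $m\ge1$ times among the sites, then $|v(z)|\le\sigma P_\alpha/\sqrt m$.
\end{lemma}

\begin{proof}
By \eqref{eq:post}, we have $\partial^\alpha v(x)=\langle v,r\rangle=\|r\|_\cH^2-a^\top c=P_\alpha^2$ and $v(z_j)=(c-Ka)_j=\sigma^2a_j$. Substituting $r=v+\sum_ja_jk(\cdot,z_j)$ gives
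\[
P_\alpha^2=\langle v,r\rangle=\|v\|_\cH^2+\sum_ja_jv(z_j)=\|v\|_\cH^2+\sigma^2\|a\|^2 .
\]
Hence $\|v\|_\cH\le P_\alpha$ and $m\,v(z)^2\le\sum_jv(z_j)^2=\sigma^4\|a\|^2\le\sigma^2P_\alpha^2$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Suppose that $\cX$ contains the segments joining $x$ to the points of $Z_h(x)$. If $v\in\cH$ satisfies $|v|\le\eta$ on $Z_h(x)$, then
\[
|\partial^\alpha v(x)|\le\kappa h^2\|v\|_\cH+\frac{6\eta}{h^{|\alpha|}}
\qquad\text{for }|\alpha|\in\{1,2\}.
\]
\end{lemma}

\begin{proof}
Put $M=\kappa\|v\|_\cH$, and for $u\in U$ let $\psi_u(\tau)=v(x+\tau u)$ on $[-h,h]$. By \eqref{eq:kappa} and the chain rule, $|\psi_u^{(p)}|\le\|u\|_1^pM$ for $p=3,4$. Taylor's formula at $\pm h$ gives
\begin{align*}
|\psi_u'(0)|&\le\frac{|\psi_u(h)-\psi_u(-h)|}{2h}+\frac{h^2}{6}\max|\psi_u^{(3)}|
\le\frac{\eta}{h}+\frac{\|u\|_1^3}{6}Mh^2,\\
|\psi_u''(0)|&\le\frac{|\psi_u(h)-2\psi_u(0)+\psi_u(-h)|}{h^2}+\frac{h^2}{12}\max|\psi_u^{(4)}|
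\le\frac{4\eta}{h^2}+\frac{\|u\|_1^4}{12}Mh^2 .
\end{align*}
Taking $u=e_i$ settles $\partial_iv(x)$ and $\partial_i^2v(x)$. For $i<j$,
\[
|\partial_i\partial_jv(x)|=\tfrac12\big|\psi''_{e_i+e_j}(0)-\psi''_{e_i}(0)-\psi''_{e_j}(0)\big|
\le\frac{6\eta}{h^2}+\frac{16+1+1}{24}Mh^2 .\qedhere
\]
\end{proof}

\setcounter{theorem}{0}
\begin{theorem}[VPC; formal]
Let Assumptions~\ref{as:domain} and~\ref{as:kernel} hold. Fix an iteration $t$, any dataset $\cD_t$, any $\widehat s_t>0$ and any $\sigma\ge0$. If $0<h\le h_0$ and a batch $Z$ contains each point of $Z_h(x_t)$ at least $m\ge1$ times, then
\begin{equation}\label{eq:main}
\Phi_t(Z)\le d\Big(\kappa h^2+\frac{6\sigma}{\sqrt m\,h}\Big)^2+\widehat s_t\,d^2\Big(\kappa h^2+\frac{6\sigma}{\sqrt m\,h^2}\Big)^2 .
\end{equation}

\noindent\emph{(Noiseless case, $\sigma=0$.)} With $C_k=d^2\kappa^2$, for all $0<h\le h_0$ and all $b_t\ge b^\star$,
\[
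\Phi_t(Z_h(x_t))\le(1+\widehat s_t)\,C_k\,h^4
\qquad\text{and}\qquad
\inf_{Z\in\cX^{b_t}}\Phi_t(Z)=E_{d,k,\widehat s_t,0}(b_t)=0 .
\]

\noindent\emph{(Noisy case, $\sigma>0$.)} For every integer $m\ge h_0^{-8}$ and $h=m^{-1/8}$,
\[
\Phi_t(Z_h^{(m)}(x_t))\le(d+\widehat s_td^2)(\kappa+6\sigma)^2\,m^{-1/2}.
\]
In particular, for every $\epsilon>0$ some replicated stencil, of size $b_t=mb^\star$, has $\Phi_t\le\epsilon$.
\end{theorem}

\begin{proof}
Fix $\alpha$ with $|\alpha|\in\{1,2\}$, and form $v$ and $P_\alpha$ at $x=x_t$ from the dataset $\cD_t\cup Z$. The segments required by Lemma~\ref{lem:taylor} lie in $\cX$ by Assumption~\ref{as:domain}. The two lemmas give
\[
P_\alpha^2=\partial^\alpha v(x_t)\le P_\alpha\Big(\kappa h^2+\frac{6\sigma}{\sqrt m\,h^{|\alpha|}}\Big).
\]
So $P_\alpha$ is at most the quantity in parentheses, trivially so if $P_\alpha=0$. Squaring and summing over the $d$ gradient entries and the $d^2$ Hessian entries proves \eqref{eq:main}.

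\textbf{Noiseless case.} By \eqref{eq:main}, every batch containing $Z_h(x_t)$ has $0\le\Phi_t\le(1+\widehat s_t)d^2\kappa^2h^4$. Such batches exist in every size $b_t\ge b^\star$, so letting $h\to0$ shows that the infimum is zero. The claim about $E$ is the special case $\cD_t=\emptyset$, $x_t=0$.

\textbf{Noisy case.} Here $h=m^{-1/8}\le\min\{1,h_0\}$, so both quantities in parentheses in \eqref{eq:main} are at most $(\kappa+6\sigma)m^{-1/4}$.
\end{proof}

\paragraph{Averaged responses.}
The informal statement in \citet{tang2025} also notes that $m$ replicates at $z$ are equivalent to their average $\bar y$, observed with variance $\sigma^2/m$. We did not use this fact. It holds because $\sum_\ell(y_\ell-f(z))^2=m(\bar y-f(z))^2+\sum_\ell(y_\ell-\bar y)^2$, so the two likelihoods are proportional as functions of $f$.

\section{PROOFS OF THE FURTHER RESULTS}

\subsection{Proof of Theorem~\ref{thm:newton} -- The Newton-Step Error}\label{app:newton}

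Lemma~\ref{lem:cov} uses only derivatives of order at most two, so it applies here. By \eqref{eq:v}, the error of each posterior mean derivative satisfies
\[
|\partial^\alpha f(x)-a^\top y|=|\langle f,v\rangle|\le BP_\alpha .
\]
Summing squares gives $\|\bs g-\widehat{\bs g}\|^2\le B^2\pi^{\bs g}_\cD(x)$ and $\|\bs H-\widehat{\bs H}\|^2\le\|\bs H-\widehat{\bs H}\|_F^2\le B^2\pi^{\bs H}_\cD(x)$. Since $\widehat{\bs H}\widehat{\bs d}=\widehat{\bs g}$,
\[
\bs d-\widehat{\bs d}=\bs H^{-1}\big[(\bs g-\widehat{\bs g})-(\bs H-\widehat{\bs H})\widehat{\bs d}\,\big].
\]
Taking norms and using $p+q\le\sqrt{2(p^2+q^2)}$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:greedy} -- Greedy Sampling}\label{app:greedy}

We read Lemma~\ref{lem:taylor} in the opposite direction: a large variance forces $v$ to be large somewhere on the stencil. This leads to a recursion of the kind familiar from greedy approximation \citep{devore1996}.

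Fix $\lambda>k(x_t,x_t)+\sigma^2$. Choose $\theta>0$ so that $\theta\kappa\le\frac12$ and $\theta\|r_{\alpha,x_t}\|_\cH\le\min\{1,h_0^2\}$ for all $|\alpha|\in\{1,2\}$. By stationarity, neither choice depends on $x_t$.

Write $\phi_n=\Phi_t(G_n)$ and suppose that $\phi_n>0$. For the dataset $\cD=\cD_t\cup G_n$, let $P$ be the largest of the $P_\alpha$ and let $v$ be the corresponding function \eqref{eq:v}. Then $P^2\ge\phi_n/(d+\widehat s_td^2)$. Set $h=\sqrt{\theta P}$. Posterior variances do not exceed prior variances, so $h\le\min\{1,h_0\}$. With $\eta=\max_{Z_h(x_t)}|v|$, Lemmas~\ref{lem:cov} and~\ref{lem:taylor} give
\[
P^2\le\kappa h^2P+\frac{6\eta}{h^2}\le\frac{P^2}{2}+\frac{6\eta}{\theta P},
\qquad\text{so}\qquad
\eta\ge\frac{\theta P^3}{12}.
\]

Let $z$ be a stencil point with $|v(z)|=\eta$. Since $v(z)$ is a nonzero posterior covariance, $\operatorname{Var}(f(z)\mid\cD)>0$. By Gaussian conditioning, one more observation at $z$ increases no variance and lowers $P^2$ by
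\[
\frac{v(z)^2}{\operatorname{Var}(f(z)\mid\cD)+\sigma^2}\ge\frac{\eta^2}{\lambda}.
\]
The term $P^2$ has weight at least $\min\{1,\widehat s_t\}$ in $\Phi_t$, and the greedy point achieves at least half the decrease available at $z$. Therefore
\[
\phi_{n+1}\le\phi_n-\gamma\phi_n^3,
\qquad
\gamma=\frac{\min\{1,\widehat s_t\}\,\theta^2}{288\,\lambda\,(d+\widehat s_td^2)^3}.
\]
As long as $\phi_{n+1}>0$, this implies $\phi_{n+1}^{-2}\ge\phi_n^{-2}(1-\gamma\phi_n^2)^{-2}\ge\phi_n^{-2}+2\gamma$. If some $\phi_n$ is zero, so are all later terms. In either case $\phi_n\le(2\gamma n)^{-1/2}$ for all $n\ge1$. \hfill$\square$

\end{document}
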